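# On the Number of Basis Filters Needed by Noisy Liquid State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Markram proved that liquid state machines approximate every time invariant fading memory filter as soon as their basis filters separate inputs. They left open how many basis filters are needed, and what remains of separation under noise. We study continuous-time circuits of analytic sigmoidal neurons with bounded input weights, when each basis filter is read with independent Gaussian noise of fixed variance. The circuits may have any size and any time constants. If their weight matrices have norm at most $\rho<1$, then $\exp((\pi\arccos\rho+o(1))\,T/\varepsilon)$ basis filters are necessary and sufficient to recall every bounded 1-Lipschitz input after a fixed delay $T$ with error $\varepsilon\to0$. For the spectral norm, circuits of two neurons attain this exponent. Symmetric contractive circuits, feedforward circuits of bounded depth and gain, and dynamic synapses in the rate model achieve no better exponent than unconnected neurons. Polynomially many basis filters suffice when $1-\rho$ is a small multiple of $\varepsilon^2$. For spike train inputs and row sums at most $\rho<1$ we prove a lower bound $\exp(cT/\log T)$ at a fixed small error.

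## 1 Introduction

A liquid state machine (LSM) passes an input stream $u(\cdot)$ through finitely many basis filters $B_1,\dots,B_m$ from a class $\mathcal B$, and applies a memoryless readout to their current outputs. Building on [2], Maass and Markram [1] showed that such machines are universal for time invariant fading memory filters, both on analog inputs and on spike trains. Apart from a sufficiently flexible readout, all that is required is that any two different input histories are separated by some member of $\mathcal B$.

This condition cannot tell a good class of basis filters from a poor one. Leaky integrators satisfy it, and so do dynamic synapses [3] and recurrent circuits. The conclusions of [1] therefore ask for bounds on $m$, and for a quantitative form of separation that is meaningful under noise. They also suggest that recurrent connections and proximity to the edge of chaos improve separation. In this article we determine the exact exponential growth rate of $m$ for continuous-time versions of the contractive sigmoidal circuits in Remark 2.2 of [1] (see also [4]). We thereby measure the benefit of both mechanisms.

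We use the input domain and the metric of section 3 of [1], with Lipschitz constant normalized to 1:
$$U=\{u:\mathbb R\to[-K,K]\ :\ |u(s)-u(t)|\le|s-t|\},\qquad d(u,v)=\sup_{t\le0}\frac{|u(t)-v(t)|}{1+|t|}.$$
Let $\mathcal L$ be the class of time invariant filters $F$ with $|(Fu)(0)-(Fv)(0)|\le d(u,v)$. The delay filter is $(D_Tu)(t)=u(t-T)$. Note that $D_T/(1+T)\in\mathcal L$.

In a *noisy LSM* the readout receives the numbers $(B_ju)(t)+\nu Z_j$ for $j\le m$. The $Z_j$ are independent standard Gaussians, and $\nu>0$ is fixed. The readout may be any measurable function, and basis filters may be repeated. The machine *computes $F$ with error $\varepsilon$* if, for every input and every $t$, its output lies within $\varepsilon$ of $(Fu)(t)$ with probability at least $2/3$. We write $m_{\mathcal B}(F,\varepsilon)$ for the least $m$ for which this is possible.

Lower bounds on $m$ come from poorly separated pairs. Suppose that $|(Fu)(0)-(Fv)(0)|>2\varepsilon$, while $|(Bu)(0)-(Bv)(0)|\le s$ for all $B\in\mathcal B$. The two noisy liquid states must then have total variation distance at least $1/3$. That distance is at most $\sqrt m\,s/(2\nu)$, so
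$$m_{\mathcal B}(F,\varepsilon)\ \ge\ \nu^2/(3s^2).\tag{1}$$

Our main result, Theorem 3.1, concerns circuits with an analytic activation function, bounded input weights, and weight matrices of norm at most $\rho<1$. It states that
$$\lim_{\varepsilon\to0}\varepsilon\log m_{\mathcal B}(D_T,\varepsilon)=\pi T\arccos\rho,\qquad \lim_{\varepsilon\to0}\varepsilon\log\sup_{F\in\mathcal L}m_{\mathcal B}(F,\varepsilon)=\pi\arccos\rho .$$
The lower bound counts only the neurons that are read. It allows arbitrarily many noise-free hidden neurons, each with its own time constant. The upper bound remains true when all neurons are counted.

The closest earlier lower bounds concern discrete time. Ran-Milo et al. [5] showed that real diagonal linear state space models need exponentially large dimension or parameters in order to copy with a delay, whereas complex ones do not. Exponentially small recall signals for stacks of leaky integrators appear in [6]. The memory of noisy networks is analyzed in [7], and approximation by linear continuous-time networks in [8]. For nonlinear recurrent networks, the known obstructions in [9,10] rest on the exponential decay of their memory. In particular, Song [10] shows that algebraically decaying memory forces the contraction factor per time step towards 1. Such arguments give nothing here, because time constants are unrestricted and our circuits can forget arbitrarily slowly. Indeed, contractive continuous-time networks are universal in the absence of noise and weight bounds [11]. To our knowledge, no exact exponent was known for nonlinear recurrent circuits, nor any exponential lower bound that is uniform in their size and time constants.

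The main difficulty is that the separation is of order $e^{-c/\varepsilon}$, which is far below the nonlinear terms of every fixed order. Hence one cannot linearize. Instead we use inputs for which rescaling time amounts to shifting a phase, and then let the scaling factor become complex.

Several ingredients are borrowed. Log-periodic functions are known from the Mellin analysis of the Laplace transform [12], and complex dilations from scattering theory [13]. Recalling the past from leaky integrators by inverting a Laplace transform was proposed in [14]. Section 4 adapts the iteration behind Neishtadt's averaging theorem [15], with a double exponential envelope of the kind used in quadrature [16].

We construct the poorly separated inputs in section 2, prove the matching bounds in section 3, and treat spike trains in section 4.

## 2 Damped Circuits Can Be Run in Complex Time

Fix an activation function $\sigma$ that is holomorphic and bounded in a strip $|\operatorname{Im}z|<\ell$ and real on $\mathbb R$. Assume that $\sigma(0)=0$, $\sigma'(0)=1$, and $0\le\sigma'\le1$ on $\mathbb R$. An example is $\tanh$. Fix also $G>0$ and $p\in\{2,\infty\}$. We write $\|\cdot\|$ for the $\ell^p$ norm and for the induced matrix norm, which is the spectral norm or the maximal absolute row sum. A *circuit* is a system
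$$\tau_i\dot x_i=-x_i+\sigma\big((Wx)_i+g_iu(t)+b_i\big),\qquad i=1,\dots,N,\tag{2}$$
with $\|g\|\le G$. The size $N$, the time constants $\tau_i>0$ and the biases $b_i$ are arbitrary. Each neuron $x_i$ provides a basis filter.

A *dynamic synapse* in the rate model of [17] receives the firing rate $q=q_0+u$, where $q_0>K$ is fixed. It obeys
$$\dot y=U_0q-(\tau_F^{-1}+U_0q)\,y,\qquad \pi_r=U_0+(1-U_0)y,\qquad \dot x=\tau_D^{-1}-(\tau_D^{-1}+\pi_rq)\,x,\tag{3}$$
with arbitrary $U_0\in(0,1]$ and $\tau_F,\tau_D>0$. Its output is $\pi_rxq$, computed from the bounded solution and divided by its value for $u=0$.

**Definition 2.1** *We consider four classes of basis filters, each with an angle $\alpha$.*

- *$\mathcal B_\rho$ consists of the neurons of all circuits with $\|W\|\le\rho$, where $0\le\rho<1$. Here $\alpha=\arccos\rho$.*
- *$\mathcal B^{\rm sym}_\rho$ is the subclass with symmetric $W$, for $p=2$. Here $\alpha=\pi/2$.*
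- *$\mathcal B^{\rm ff}_{L,A}$ consists of the neurons of all feedforward circuits with at most $L$ layers and $\|W\|\le A$, where $A$ may exceed 1. Here $\alpha=\pi/2$.*
- *$\mathcal B^{\rm syn}$ consists of all dynamic synapses. Here $\alpha=\pi/2$, and we put $p=\infty$.*

**Lemma 2.2** *Every circuit in the first three classes has a unique bounded solution for each bounded measurable input. Its neurons define time invariant fading memory filters on $U$.*

The proof of Lemma 2.2 is given in the Appendix.

Let $P$ be the $2\pi$-periodic triangle wave with $P(\theta)=\pi/2-|\theta|$ on $[-\pi,\pi]$. For $0<\gamma<1/3$ put $H(r)=r/(1+\gamma r)^2$. Given $T,\Omega>0$, define $u_\theta(t)=0$ for $t\ge0$, and
$$u_\theta(t)=\frac{(1-\gamma)T}{\Omega}\,H(r)\,P(\Omega\log r+\theta),\qquad r=|t|/T,\quad t<0 .$$

**Theorem 2.3** *Let $\mathcal B$ be one of the four classes, let $0<\beta<\alpha$, and let $0<\gamma<1/3$. There are $c,\Omega_0>0$ such that the following holds whenever $\Omega\ge\Omega_0$ and $0<T\le c\,\Omega^{1-1/p}$. The inputs $u_0$ and $u_\pi$ lie in $U$, they satisfy*
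$$u_0(-T)=-u_\pi(-T)>(1-3\gamma)\frac{\pi T}{2\Omega},$$
*and*
$$|(Bu_0)(0)-(Bu_\pi)(0)|\le5e^{-\beta\Omega}\qquad\text{for all }B\in\mathcal B .$$
*For $\mathcal B_\rho$ and $\beta=\alpha/2$ one can take $c=c'(1-\rho)^2$ and $\Omega_0=C'/\alpha$, with $c',C'$ independent of $\rho$.*

**Remark 2.4** The two inputs do not depend on the circuit. A single pair defeats all sizes, wirings and time constants in the class at once.

**Proof of Theorem 2.3:** We have $H(r)\le r$, $|H'|\le1$ and $H\le1/(4\gamma)$. Hence
$$|\dot u_\theta|\le(1-\gamma)\Big(1+\frac{\pi}{2\Omega}\Big),\qquad |u_\theta|\le\frac{\pi T}{8\gamma\Omega}.$$
Thus $u_\theta\in U$ if $\Omega_0$ is large and $c$ is small. The claim about $u_0(-T)$ follows from $(1-\gamma)/(1+\gamma)^2>1-3\gamma$. We also require $\Omega_0>2\pi$ and $\beta\Omega_0\ge1$.

For $\zeta>0$, let $B^\zeta$ be the filter obtained from $B$ by multiplying the right-hand sides of its differential equations by $\zeta$. Rescaling time shows that $(B^\zeta w)(0)$ equals the output of $B$ at time 0 on the input $t\mapsto w(t/\zeta)$. We dilate the envelope of $u_0$ and leave its carrier unchanged:
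$$w_z(t)=\frac{(1-\gamma)T}{\Omega}\,H(e^zr)\,P(\Omega\log r).$$
For real $z$ we have $w_z(t/e^z)=u_{-\Omega z}(t)$. Writing $B0$ for the constant response to the zero input, we obtain
$$\Psi(z):=(B^{e^z}w_z)(0)-B0=(Bu_{-\Omega z})(0)-B0.\tag{4}$$
In particular, $\Psi$ has period $2\pi/\Omega$. We will prove the following statement.

$(*)$ *$\Psi$ extends holomorphically to the rectangle $|\operatorname{Re}z|<1$, $|\operatorname{Im}z|<\beta$, and $|\Psi|\le1$ there.*

This suffices. By the identity theorem the extension is periodic as well. Shifting the path of integration shows that its $n$-th Fourier coefficient has modulus at most $e^{-|n|\beta\Omega}$. Only odd $n$ contribute to $\Psi(0)-\Psi(\pi/\Omega)$, so
$$|(Bu_0)(0)-(Bu_\pi)(0)|\le\frac{4e^{-\beta\Omega}}{1-e^{-2\beta\Omega}}\le5e^{-\beta\Omega}.$$

It remains to prove $(*)$. For $|\operatorname{Re}z|<1$ and $|\operatorname{Im}z|<\pi/2$, the formula for $H$ gives
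$$|w_z(t)|\le\frac{C_\gamma T}{\Omega(1+r)},\qquad|\dot w_z(t)|\le\frac{C_\gamma}{(1+r)^2}.\tag{5}$$

*Circuits.* Let $x^*$ be the resting state for zero input, and put $a^*=Wx^*+b$. Define, coordinatewise,
$$\Phi(a)=\sigma(a^*+a)-\sigma(a^*)=Sa+\Phi_2(a),\qquad S=\operatorname{diag}\sigma'(a_i^*).$$
For $\operatorname{Re}\zeta>0$ define
$$(\mathcal K_\zeta f)_i(t)=\int_0^\infty\zeta e^{-\zeta s}f_i(t-\tau_is)\,ds .$$
For real $\zeta$, this is the low-pass filter with time constants $\tau_i/\zeta$. The space $L^p=L^p((-\infty,0];\ell^p)$ is the $\ell^p$ sum of its coordinate spaces. Hence $\mathcal K_\zeta$ has norm at most $|\zeta|/\operatorname{Re}\zeta=1/\cos(\arg\zeta)$ on $L^p$, whatever the $\tau_i$ are. It depends holomorphically on $\zeta$, because its kernel does so in $L^1$.

**Lemma 2.5** *For each of the three classes of circuits and each $\beta<\alpha$, there is $Q\ge1$ with the following property. For every circuit in the class and $|\arg\zeta|\le\beta$, the operator $\mathcal R_\zeta=(I-W\mathcal K_\zeta S)^{-1}$ exists, is a causal convolution, and has norm at most $Q$ on $L^p$. For $\mathcal B_\rho$ one can take $Q=1/(\cos\beta-\rho)$.*

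**[Proof of Lemma 2.5]** For $\mathcal B_\rho$, the Neumann series has ratio at most $\rho/\cos\beta<1$. For $\mathcal B^{\rm ff}_{L,A}$ it terminates, and $Q=\sum_{j<L}(A/\cos\beta)^j$ works.

In the symmetric case put $\mathsf T=\operatorname{diag}\tau_i$ and $M=S^{1/2}WS^{1/2}$. The transfer function of $I-W\mathcal K_\zeta S$ is $I-W(I+s\mathsf T/\zeta)^{-1}S$. Its inverse is
$$I+WS^{1/2}\,(I-M+s\mathsf T/\zeta)^{-1}S^{1/2}.$$
Let $\operatorname{Re}s\ge0$, and let $y$ be a unit vector. Then $y^*(I-M+s\mathsf T/\zeta)y=\lambda+\lambda's/\zeta$ with $\lambda\ge1-\rho$ and $\lambda'>0$. Since $|\arg(s/\zeta)|\le\pi/2+\beta$, this number has modulus at least $(1-\rho)\cos\beta$. So the inverse is a rational function bounded by $Q=1+\rho/((1-\rho)\cos\beta)$ in the closed right half-plane. It therefore defines a causal convolution, and Plancherel's theorem bounds its norm by $Q$. □

To control the nonlinearity pointwise in time we also need derivatives. Put $h=T/\Omega$. Let $Z$ be the Banach space of locally absolutely continuous functions on $(-\infty,0]$ for which
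$$\|a\|_Z=\max\big(h^{-1/p}\|a\|_{L^p},\ h^{1-1/p}\|\dot a\|_{L^p}\big)$$
is finite. Then $\sup_t\|a(t)\|\le2\|a\|_Z$. For $p=2$ this follows from $\|a(t)\|^2\le2\|a\|_{L^2}\|\dot a\|_{L^2}$. Consequently, coordinatewise products satisfy $\|aa'\|_Z\le4\|a\|_Z\|a'\|_Z$.

By Cauchy's estimate, the $n$-th Taylor coefficient of $\sigma$ at any real point is at most $\ell^{-n}\sup|\sigma|$ in modulus. Hence $\Phi_2$ is a convergent power series on the ball $\|a\|_Z\le\delta$ whenever $\delta\le\ell/8$. Its Lipschitz constant there is at most $C_\sigma\delta$, independently of $N$ and $a^*$.

Convolutions commute with differentiation, so the bounds for $\mathcal K_\zeta$ and $\mathcal R_\zeta$ also hold on $Z$. By (5), the map $z\mapsto gw_z$ is holomorphic with values in $Z$, and
$$\|gw_z\|_Z\le C\,T\,\Omega^{1/p-1}.$$

Let $A$ bound $\|W\|$ in the class. For $\zeta=e^z$ consider the equation
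$$a=\mathcal R_\zeta\big(gw_z+W\mathcal K_\zeta\Phi_2(a)\big).\tag{6}$$
Choose $\delta=c_\sigma\cos\beta/(Q(1+A))$, where $c_\sigma\le1/4$ is small and depends only on $\sigma$. Then the right side of (6) is $\frac12$-Lipschitz on the ball of radius $\delta$. It maps that ball into itself provided that
$$C\,T\,\Omega^{1/p-1}\le\delta/(2Q),\tag{7}$$
and this holds for small $c$. The Picard iterates from 0 are holomorphic in $z$ and converge uniformly on the rectangle. So the solution $a_z$ is holomorphic.

For real $z$ the solution is real, and (6) says that $a_z=gw_z+W\mathcal K_\zeta\Phi(a_z)$. Thus $x^*+\mathcal K_\zeta\Phi(a_z)$ is the bounded solution of the rescaled circuit with input $w_z$. The coordinates of $(\mathcal K_\zeta\Phi(a_z))(0)$ are therefore the required extensions of $\Psi$. For small $c_\sigma$ we have $\|\Phi(a_z)\|_Z\le2\delta$, so these coordinates have modulus at most $4\delta/\cos\beta\le1$. This proves $(*)$.

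For $\mathcal B_\rho$ and $\beta=\alpha/2$ we have $\cos\beta=\sqrt{(1+\rho)/2}\ge(1+\rho)/2$. Hence $Q\le2/(1-\rho)$, and (7) gives the stated dependence on $\rho$.

*Dynamic synapses.* Call a complex function *$\delta$-flat* if its ratio to its positive resting value stays within $\delta$ of 1. Consider an equation
$$\dot y=\zeta\,(f_1(t)-f_2(t)y),$$
where $|\arg\zeta|\le\beta$ and $f_1,f_2$ are $\delta$-flat with resting values $f_1^*,f_2^*$. Assume that $\delta\le\frac12\cos\beta$, and write $y=(1+e)f_1^*/f_2^*$. Then
$$\dot e=\zeta f_2^*\Big(\frac{f_1}{f_1^*}-\frac{f_2}{f_2^*}\Big)-\zeta f_2\,e,\qquad\operatorname{Re}(\zeta f_2)\ge\tfrac12|\zeta|f_2^*\cos\beta .$$
By variation of constants, the bounded solution is $(4\delta/\cos\beta)$-flat. The same formula shows that it inherits holomorphic dependence on $z$ from $\zeta$, $f_1$ and $f_2$.

Flatness is preserved by sums with nonnegative coefficients, and up to a constant factor by products. By (5), $q_0+w_z$ is $O(T/\Omega)$-flat. Applying the preceding estimate to both equations in (3), we find that the output is $O(T/\Omega)$-flat, uniformly in $U_0,\tau_F,\tau_D$. This gives $(*)$ for small $c$. □

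## 3 Noisy Computing with Analog Input

We now show that the angle in Theorem 2.3 and the constant $\pi/2$ in it are both optimal for circuits.

**Theorem 3.1** *Let $\mathcal B$ be $\mathcal B_\rho$, $\mathcal B^{\rm sym}_\rho$ or $\mathcal B^{\rm ff}_{L,A}$, and let $\alpha$ be its angle. Then, for every fixed $T>0$,*
$$\lim_{\varepsilon\to0}\varepsilon\log m_{\mathcal B}(D_T,\varepsilon)=\pi\alpha T,\qquad\lim_{\varepsilon\to0}\varepsilon\log\sup_{F\in\mathcal L}m_{\mathcal B}(F,\varepsilon)=\pi\alpha .$$
*The second upper bound is achieved by one liquid for all $F\in\mathcal L$. For $\mathcal B_\rho$ with $p=2$, both upper bounds are achieved by circuits of two neurons. For $\mathcal B^{\rm syn}$, the corresponding lower limits are at least $\pi^2T/2$ and $\pi^2/2$.*

**Corollary 3.2** *There are $c,C>0$, independent of $\rho$, such that the following holds for all sufficiently small $\varepsilon$.*

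*(a) If $0<1-\rho\le c\varepsilon^2$, then $m_{\mathcal B_\rho}(F,\varepsilon)\le\varepsilon^{-C}$ for all $F\in\mathcal L$.*

*(b) If $1-\rho\ge C\varepsilon^{1/4}$, then $m_{\mathcal B_\rho}(D_1,\varepsilon)\ge\exp(c\,\varepsilon^{-7/8})$.*

**Remark 3.3** Unconnected neurons correspond to $\rho=0$, and hence to $\alpha=\pi/2$. Symmetric feedback, bounded depth and synaptic dynamics do not improve on this angle. General feedback reduces it to $\arccos\rho$, which is asymptotic to $\sqrt{2(1-\rho)}$ as $\rho\to1$.

For $p=\infty$, the hypothesis of Theorem 2.3 restricts only $\Omega$ and $T/\Omega$. The proof below then also shows that $\log m_{\mathcal B_\rho}(D_T,\varepsilon)=\Theta(T)$ as $T\to\infty$, for each fixed small $\varepsilon$. So the memory span grows only logarithmically with $m$.

**Proof of Theorem 3.1:** For the lower bounds, apply Theorem 2.3 with $\Omega=(1-3\gamma)\pi T/(2\varepsilon)$. Its hypotheses hold for small $\varepsilon$, and $u_0(-T)-u_\pi(-T)>2\varepsilon$. By (1),
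$$m_{\mathcal B}(D_T,\varepsilon)\ge\frac{\nu^2}{75}\exp\big((1-3\gamma)\pi\beta T/\varepsilon\big).\tag{8}$$
Now let $\beta\to\alpha$ and $\gamma\to0$. For $\mathcal L$, use $m_{\mathcal B}(D_T/(1+T),\varepsilon)=m_{\mathcal B}(D_T,(1+T)\varepsilon)$, and afterwards let $T\to\infty$.

The symmetric and feedforward classes contain $\mathcal B_0$, so it suffices to prove the upper bounds for $\mathcal B_\rho$. They rest on the following lemma.

**Lemma 3.4** *For $0<\gamma\le1$ there are $C,\Omega_1$ with the following property. Let $\Omega\ge\Omega_1$, $1/\Omega\le\alpha\le\pi/2$, $\rho=\cos\alpha$ and $T>0$. There is a noisy LSM over $\mathcal B_\rho$, with a linear readout and at most $\Omega^Ce^{2\alpha\Omega}$ neurons in total, that estimates $u(-T)$ at time 0 with error at most*
$$(1+\gamma)\frac{\pi T}{2\Omega}+2\Omega^{-3/2}.$$
*For each $u\in U$ this holds with probability at least $1-\Omega^{-3}$. For $p=2$, circuits of two neurons suffice.*

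Assume the lemma for the moment. Taking $\Omega=(1+2\gamma)\pi T/(2\varepsilon)$ and letting $\gamma\to0$ gives the upper bound for $D_T$.

For $\mathcal L$, take $\Omega=(1+\gamma)\pi/(2\varepsilon)$. Apply the lemma to the lags $T_j=j\varepsilon/4$, $j\ge1$, up to the first one that exceeds $K/\varepsilon$. There are $O(\Omega^2)$ such lags, so all estimates are accurate with probability $1-O(1/\Omega)$.

Define a step function $\hat u$ as follows. For $s\ge0$, let $\hat u(-s)$ be the estimate belonging to the first lag $T_j\ge s$, and let it be 0 if there is no such lag. In the first case, for small $\varepsilon$,
$$|u(-s)-\hat u(-s)|\le\varepsilon/4+\varepsilon(s+\varepsilon/4)+2\Omega^{-3/2}\le\varepsilon(1+s).$$
In the second case the error is at most $K\le\varepsilon(1+s)$. Thus $d(u,\hat u)\le\varepsilon$.

Given $F\in\mathcal L$, let the readout return $\inf_{v\in U}\{(Fv)(0)+d(v,\hat u)\}$. This expression is 1-Lipschitz in $\hat u$ with respect to $d$, and it equals $(Fu)(0)$ at $\hat u=u$. Hence its error is at most $\varepsilon$. By time invariance, the same machine works at every time $t$.

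It remains to prove Lemma 3.4. We need a band-limited kernel with a nearly optimal approximation constant. We use the convention $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$ for Fourier transforms.

**Lemma 3.5** *For each $\gamma>0$ there is a real Schwartz function $\kappa$, with $\hat\kappa$ supported in $[-1,1]$, such that every bounded Lipschitz function $\phi$ satisfies*
$$\Big|\int\kappa\phi-\phi(0)\Big|\le(1+\gamma)\frac\pi2\operatorname{Lip}(\phi).$$

The proof of Lemma 3.5 is given in the Appendix.

**[Proof of Lemma 3.4]** Constants may depend on $\gamma,\sigma,K,G,\nu$, but not on $\alpha$ or $T$. The exponent $C$ may increase from line to line.

*Step 1: smoothing in logarithmic time.* Put $\phi(x)=u(-Te^x)$. Take $\kappa$ from Lemma 3.5 with $\gamma/3$ in place of $\gamma$, and set $\kappa_\Omega(x)=\Omega\kappa(\Omega x)$. The function $\phi(\min(x,\gamma/3))$ has Lipschitz constant at most $Te^{\gamma/3}$. Replacing $\phi$ by this function changes $\int\kappa_\Omega\phi$ by at most $2K\int_{\gamma\Omega/3}^\infty|\kappa|$. Since $(1+\gamma/3)e^{\gamma/3}\le1+\gamma$, we get
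$$\Big|\int\kappa_\Omega\phi-u(-T)\Big|\le(1+\gamma)\frac{\pi T}{2\Omega}+O(\Omega^{-2}).\tag{9}$$

*Step 2: two optimal circuits.* Both circuits have $b=0$, input weights $g=(\lambda,0,\dots,0)$, and one common time constant $\tau=Te^y$.

- The *chain* has $k=\lfloor\Omega\cot\alpha\rfloor+1$ neurons, with weight $\rho$ from each neuron to the next. We put $X=x_k(0)$.
- The *pair*, used for $p=2$, has two neurons, and $W$ is $\rho$ times the rotation by $\alpha$. We put $X=x_1(0)+ix_2(0)$.

In both cases $\|W\|\le\rho$. Linearizing (2) gives
$$R(y):=\frac{\partial X}{\partial\lambda}\Big|_{\lambda=0}=\int_0^\infty h(s)\,\phi(y+\log s)\,ds .$$
For the chain, $h(s)=\rho^{k-1}s^{k-1}e^{-s}/(k-1)!$. For the pair, $h(s)=e^{-\mu s}$ with
$$\mu=1-\rho e^{i\alpha}=e^{-i(\pi/2-\alpha)}\sin\alpha .$$
Put $\chi(\xi)=\int_0^\infty h(s)s^{-i\xi}ds$. We claim that
$$|\chi(\xi)|\ge\Omega^{-C}e^{-\alpha\Omega}\qquad\text{for }-1\le\xi\le\Omega.\tag{10}$$

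For the pair, $\chi(\xi)=\Gamma(1-i\xi)\mu^{-1+i\xi}$, and $|\Gamma(1-i\xi)|^2=\pi\xi/\sinh\pi\xi\ge e^{-\pi|\xi|}$. Hence $|\chi(\xi)|\ge\exp(-\pi|\xi|/2+(\pi/2-\alpha)\xi)$, which gives (10).

For the chain, $\chi(\xi)=\rho^{k-1}\Gamma(k-i\xi)/\Gamma(k)$. Put $k_0=\Omega\cot\alpha$. For $|\xi|\le\Omega$, the product formula for $\Gamma$ yields
$$\begin{aligned}\log\Big|\frac{\Gamma(k)}{\Gamma(k-i\xi)}\Big|^2=\sum_{j\ge k}\log\Big(1+\frac{\xi^2}{j^2}\Big)&\le\log(1+\Omega^2)+\int_{k_0}^\infty\log\Big(1+\frac{\Omega^2}{s^2}\Big)ds\\&=\log(1+\Omega^2)+2\alpha\Omega+2k_0\log\rho .\end{aligned}$$
Since $k-1\le k_0$, this gives (10). For $\rho=0$ we read $\rho^0=1$ and $0\log0=0$.

Because $\alpha\ge1/\Omega$, we have $k\le\Omega^2+1$ and $\operatorname{Re}\mu=\sin^2\alpha\ge\Omega^{-C}$. The explicit formulas therefore show that $\|h\|_1$ and $\|(sh)'\|_1$ are at most $\Omega^C$. The same bound holds for the first two derivatives of $\log\chi$ on $[-1,\Omega]$. In particular, $|R|\le\Omega^C$ and $|R'|\le\Omega^C$ for all $u\in U$.

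*Step 3: deconvolution.* Fix a smooth real function $\vartheta$ that vanishes on $(-\infty,-1]$ and satisfies $\vartheta(\xi)+\vartheta(-\xi)=1$. Define $a$ by
$$\hat a(\xi)=\vartheta(\xi)\,\hat\kappa(\xi/\Omega)/\chi(\xi).$$
This function is supported in $[-1,\Omega]$. Bounding $\hat a$ and $\hat a''$ with the help of (10) gives
$$|a(y)|\le\frac{\Omega^Ce^{\alpha\Omega}}{1+y^2}.$$
By Fubini's theorem, $\int aR$ is the integral of $\phi$ against the function whose Fourier transform is $\hat a\chi=\vartheta\hat\kappa_\Omega$. Twice the real part of that function is $\kappa_\Omega$. Therefore
$$2\operatorname{Re}\int a(y)R(y)\,dy=\int\kappa_\Omega\phi .$$

Choose $Y=\Omega^Ce^{\alpha\Omega}$ with $C$ large enough. Cut $[-Y,Y]$ into cells of length at most $1/Y$, and discard the rest of the line. Let $a_j$ be the integral of $a$ over the $j$-th cell, and let $y_j$ be a point of that cell. By the bounds on $a$, $R$ and $R'$, the sum $\sum_ja_jR(y_j)$ is within $\Omega^{-2}$ of $\int aR$, uniformly in $u$. It has at most $\Omega^Ce^{2\alpha\Omega}$ terms, and $\sum_j|a_j|\le\Omega^Ce^{\alpha\Omega}$.

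*Step 4: extracting the linear response.* Put $\eta=1-\rho$, so that $\eta\ge\Omega^{-C}$. Choose $\delta=c\eta\le1$, with $c$ so small that $|\sigma'|\le1+\eta/2$ on the complex disc of radius $\delta$.

All time constants are equal, so $\mathcal K_1$ has norm 1 with respect to $\sup_t\|x(t)\|$. Let $\lambda$ be complex, with $|\lambda|\le r_0:=\min(G,\eta\delta/(2K))$. Then $x\mapsto\mathcal K_1\sigma(Wx+gu)$ is a contraction of the ball of radius $\delta$ in this norm. Hence $X(\lambda)$ is holomorphic for $|\lambda|<r_0$, and $|X|\le2$. This also justifies the linearization in Step 2.

Let $n=\lceil2\Omega\rceil$, and put $\lambda_l=lr_0/(2n)$ for $|l|\le n$. By Lagrange interpolation, every polynomial $\Pi$ of degree at most $2n$ satisfies $\Pi'(0)=\sum_l\omega_l\Pi(\lambda_l)$. Here $\omega_0=0$, and
$$|\omega_l|=\frac{(n!)^2}{(n-l)!\,(n+l)!\,|\lambda_l|}\le\frac{2n}{r_0}\qquad(l\ne0).$$
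At these nodes, $X$ differs from its Taylor polynomial of degree $2n$ by at most $2\cdot4^{-n}$. Thus
$$\Big|R(y)-\sum_l\omega_lX(\lambda_l)\Big|\le\Omega^C4^{-2\Omega}.$$
Since $e^{\alpha}\le e^{\pi/2}<16$, this error remains exponentially small after multiplication by $\sum_j|a_j|$.

Altogether we have approximated $\int\kappa_\Omega\phi$ within $O(\Omega^{-2})$ by a real combination $\sum_j\beta_j(B_ju)(0)$ of filters $B_j\in\mathcal B_\rho$. It has at most $\Omega^Ce^{2\alpha\Omega}$ terms, and $\Lambda:=\sum_j|\beta_j|\le\Omega^Ce^{\alpha\Omega}$.

*Step 5: averaging the noise.* Read $n_j=\lceil\nu^2\Omega^6\Lambda|\beta_j|\rceil$ copies of $B_j$ and average them. The noise in the combination then has variance
$$\nu^2\sum_j\beta_j^2/n_j\le\Omega^{-6}.$$
By Chebyshev's inequality, it exceeds $\Omega^{-3/2}$ in modulus with probability at most $\Omega^{-3}$. The total number of copies is at most $\Omega^Ce^{2\alpha\Omega}$, and each copy uses at most $\Omega^2+1$ neurons. Together with (9), this proves Lemma 3.4 and completes the proof of Theorem 3.1. □

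**Proof of Corollary 3.2:** For (a), repeat the argument for $\mathcal L$ with $\gamma=1$, $\Omega=\pi/\varepsilon$ and $\alpha=1/\Omega$. The circuits used belong to $\mathcal B_\rho$ whenever $\rho\ge\cos(\varepsilon/\pi)$, and $e^{2\alpha\Omega}=e^2$.

For (b), take $T=1$, $\gamma=1/6$ and $\beta=\alpha/2$, and note that $\alpha\ge\sqrt{2(1-\rho)}$. By the last sentence of Theorem 2.3, its hypotheses hold when $1-\rho\ge C\varepsilon^{1/4}$. Now apply (8). □

## 4 Noisy Computing on Spike Trains

The inputs of section 2 oscillate faster and faster as they approach the present. A refractory period rules this out, so spike trains require a different construction. We replace dilations by translations, at the cost of a logarithm in the exponent.

As in [1], let $U_\Delta$ be the set of spike trains $u\subseteq\mathbb R$ whose spikes are at least $\Delta$ apart. We assume that $\Delta\le1/2$. A train drives the circuit (2) through the current
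$$I_u(t)=\sum_{s\in u,\ s\le t}e^{-(t-s)/\tau_0},$$
where $\tau_0>0$ is fixed. Let $\mathcal B^{\rm spk}_\rho$ be the class of filters obtained in this way from the circuits of $\mathcal B_\rho$, with $p=\infty$. Our target is the spike train smoothed by a tent function and delayed by $T\ge2$:
$$(F_Tu)(t)=\sum_{s\in u}\max(0,\,1-|t-T-s|).$$
This filter is time invariant and has fading memory on spike trains in the sense of [1].

**Theorem 4.1** *For each $\rho<1$ there are $\varepsilon_0,c>0$ with the following property. For every sufficiently large integer $T$ there are $u^+,u^-\in U_\Delta$ such that $|(F_Tu^+)(0)-(F_Tu^-)(0)|>2\varepsilon_0$, while*
$$|(Bu^+)(0)-(Bu^-)(0)|\le e^{-cT/\log T}\qquad\text{for all }B\in\mathcal B^{\rm spk}_\rho .$$
*Consequently, every noisy LSM over $\mathcal B^{\rm spk}_\rho$ that computes $F_T$ with error $\varepsilon_0$ has at least $\frac13\nu^2e^{2cT/\log T}$ basis filters.*

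**Proof of Theorem 4.1:** Constants may depend on $\sigma,\rho,G,\tau_0$. Put
$$Y=\frac{T}{2\log T},\qquad\Theta(s)=\exp(-e^{s/Y}).$$
In the strip $|\operatorname{Im}s|\le Y$ we have $|\Theta(s)|\le\exp(-\frac12e^{\operatorname{Re}s/Y})$. For large $T$, it follows that $|\Theta|$ and $|\Theta'|$ are at most 1 in this strip. They are at most $e^{-Y}$ in the part where $\operatorname{Re}s\ge T-3Y$.

For a small constant $0<\delta<1/5$, real $s$, and $|\operatorname{Im}z|<Y$, define the time warps
$$\varphi_z^\pm(s)=s\pm\delta\sin(\pi s)\,\Theta(s+z).$$
They satisfy $|\varphi-s|\le\delta$ and $|\varphi'-1|\le5\delta$. Let
$$u^\pm=\{\varphi_T^\pm(k):k\in\mathbb Z+\tfrac12\}.$$
These trains belong to $U_\Delta$. Only the spikes with $k=-T\pm\frac12$ contribute to $(F_Tu^\pm)(0)$. In one train both of them move towards $-T$, and in the other both move away from it. The two target values therefore differ by $2\delta(\Theta(\frac12)+\Theta(-\frac12))$, which exceeds $\delta$ for large $T$. We take $\varepsilon_0=\delta/2$.

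In the warped time $s$, the circuit equation reads
$$\tau_iX_i'=\varphi'(s)\big(-X_i+\sigma((WX)_i+g_iJ(s)+b_i)\big),\qquad J(s)=\sum_{k\le s}e^{-(\varphi(s)-\varphi(k))/\tau_0},\tag{11}$$
where $k$ ranges over $\mathbb Z+\frac12$. This equation makes sense for complex $z$. Let $X^0$ and $J^0$ be the real solution and the current for $\delta=0$, and put $a^0=WX^0+gJ^0+b$. Both $X^0$ and $J^0$ have period 1, and $|J-J^0|\le C\delta$.

Choose $\delta_1>0$ and $L_\sigma\ge1$ such that $L_\sigma\rho<1$ and $|\sigma'|\le L_\sigma$ on the strip $|\operatorname{Im}\cdot|\le2\delta_1$. With $X=X^0+y$, equation (11) becomes
$$y=\mathcal K_1\big[\sigma(a)-\sigma(a^0)+(\varphi'-1)(\sigma(a)-X^0-y)\big],\qquad a=a^0+Wy+g(J-J^0).$$
Consider the ball $\sup_s\|y(s)\|\le\delta_1$. For small $\delta$, the right side has Lipschitz constant at most $L_\sigma\rho+10\delta<1$ on this ball, and norm at most $C\delta$ at $y=0$. Fix $\delta$ so small that it is a contraction of the ball.

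We obtain solutions $X^\pm(s,z)$ that are holomorphic in $z$, since they are uniform limits of Picard iterates. For $z=T$ they are real. Because $\varphi(0)=0$, the vectors $X^\pm(0,T)$ are the circuit states at time 0 for the inputs $u^\pm$.

Let $\Xi=X^+-X^-$. The identity $\varphi_z^\pm(s+1)=1+\varphi_{z+1}^\mp(s)$ and uniqueness of the fixed point give
$$\Xi(0,z)=-\Xi(-1,z+1).\tag{12}$$
Thus the difference of the two states changes sign when time and envelope are both shifted by one period. We show that a contractive circuit can sustain such an alternation only at an exponentially small amplitude.

Put $E(z)=\max_{-1\le s\le0}\|\Xi(s,z)\|$ and $\varepsilon_1=e^{-Y}+e^{-Y/\tau_0}$. Let $|z-T|<Y$ and $-1\le s\le0$. The warps are within $e^{-Y}$ of the identity on $[-2Y,0]$, and spikes before $-2Y$ contribute $O(e^{-Y/\tau_0})$ to $J$. Hence $|\varphi'-1|+|J-J^0|\le C\varepsilon_1$. Subtracting the two equations (11), we get
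$$\tau_i\,\partial_s\Xi_i=-\Xi_i+e_i,\qquad|e_i|\le\bar e:=L_\sigma\rho\,E(z)+C\varepsilon_1.\tag{13}$$

With $\lambda_i=e^{-1/\tau_i}$, integration of (13) gives
$$|\Xi_i(0,z)-\lambda_i\Xi_i(-1,z)|\le(1-\lambda_i)\bar e .$$
Put $V(z)=\|\Xi(-1,z+1)-\Xi(-1,z)\|$. By (12),
$$(1+\lambda_i)\,|\Xi_i(-1,z)|\le V(z)+(1-\lambda_i)\bar e .$$
Equation (13) also implies that $|\Xi_i(s,z)|\le\max(|\Xi_i(-1,z)|,\bar e)$ on $[-1,0]$. Therefore $E(z)\le V(z)+\bar e$, that is,
$$(1-L_\sigma\rho)\,E(z)\le V(z)+C\varepsilon_1 .$$
The time constants $\tau_i$ no longer appear.

Let $R_0=1+2/(1-L_\sigma\rho)$ and $M(r)=\sup_{|z-T|\le r}E(z)$. If $|z-T|\le r$ and $r+R_0<Y$, then Cauchy's estimate gives $V(z)\le M(r+R_0)/(R_0-1)$. Consequently
$$M(r)\le\tfrac12M(r+R_0)+C\varepsilon_1 .$$
Since $M\le2\delta_1$, iteration yields
$$\|\Xi(0,T)\|\le M(0)\le C\,(2^{-Y/R_0}+\varepsilon_1)\le e^{-cT/\log T}$$
for large $T$. The bound on the number of basis filters follows from (1). □

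## 5 Conclusions

The separation property of [1] is shared by all classes of sigmoidal circuits studied here, but their costs under readout noise differ exponentially. For these classes the cost is governed by a single angle, which measures how far time can be rotated into the complex plane before the linearized circuits become unstable. The nonlinear terms do not change the exponent, although they are much larger than the differences that the readout has to detect.

This supports two suggestions of [1], with qualifications. Recurrent connections do amplify separation: for the spectral norm, two neurons with rotational feedback achieve a better exponent than any family of feedforward circuits of bounded depth and gain. But symmetric feedback gives no such advantage, and feedforward chains of growing length do as well as recurrent circuits of the same norm. Proximity to the boundary $\rho=1$ of the contractive regime matters too. Polynomial size is possible when the distance to this boundary is a small multiple of $\varepsilon^2$, and impossible when it exceeds a large multiple of $\varepsilon^{1/4}$. No diversity of time constants can substitute for it.

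Several questions remain open. We have not located the transition between these two powers of $\varepsilon$, and we do not know whether the logarithm in Theorem 4.1 is necessary. Our construction uses an extremely wide range of time constants, which we have not tried to reduce. The lower bounds concern worst-case inputs, and they use both analyticity and the bound on the input weights. They therefore do not cover hard thresholds or integrate-and-fire neurons. Noise inside the circuit would also require a separate analysis.

## 6 Appendix

**[Proof of Lemma 2.2]** The bounded solutions on $(-\infty,0]$ are exactly the fixed points of $x\mapsto\mathcal K_1\sigma(Wx+gu+b)$. Suppose that $\|W\|\le\rho<1$. Let $\tau_{\max}=\max_i\tau_i$, and choose $\omega>0$ with $\omega\tau_{\max}<1-\rho$.

With respect to the norm $\|e^{\omega t}x\|_{L^p}$, the operator $\mathcal K_1$ has norm at most $1/(1-\omega\tau_{\max})$. The map is therefore a contraction. Its unique fixed point is bounded because $\sigma$ is bounded, and it depends Lipschitz continuously on $u$ in the weighted norm. By Hölder's inequality and $\omega<1/\tau_i$, so does
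$$x_i(0)=\tau_i^{-1}\int_{-\infty}^0e^{t/\tau_i}\,\sigma\big((Wx)_i+g_iu+b_i\big)\,dt .$$
Two inputs from $U$ that are close on a long interval $[-T,0]$ are close in the weighted norm. This gives fading memory.

The solution continues uniquely to all of $\mathbb R$, and uniqueness gives time invariance. For feedforward circuits, the same estimates apply one layer at a time. □

**[Proof of Lemma 3.5]** We use the classical best $L^1$ approximation of the sign function, see [18]: there is a real entire function $V$ of exponential type 1 with $\int_{\mathbb R}|V-\operatorname{sgn}|=\pi$.

Take real Schwartz functions $\psi$ and $\psi_1$ whose Fourier transforms are supported in $[-1,1]$, with $\int\psi=1$ and $\psi_1(0)=1$. The function
$$f(x)=\tfrac12(1+V(x))-\int_{-\infty}^x\psi$$
is integrable and of exponential type at most 1. Hence $\hat f$ is supported in $[-1,1]$, and all derivatives of $f$ are bounded.

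For $0<\delta<1$, put $f_\delta(x)=f((1-\delta)x)\,\psi_1(\delta x)$. This is a Schwartz function whose Fourier transform is supported in $[-1,1]$, and $f_\delta\to f$ in $L^1$ as $\delta\to0$. Define
$$\kappa=\psi+f_\delta',\qquad q(x)=\mathbf 1_{x>0}-\int_{-\infty}^x\kappa .$$
Then $q=\frac12(\operatorname{sgn}-V)+f-f_\delta$ almost everywhere. So $\|q\|_1\le(1+\gamma)\pi/2$ for small $\delta$. Integration by parts on the two half-lines gives $\int\kappa\phi-\phi(0)=\int q\,\phi'$, which proves the lemma. □
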